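# The Cost of Limited Storage and Precision in the Large-Scale Trust-Region Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a positive definite matrix has $k$ distinct eigenvalues, the exact Lanczos process solves the trust-region subproblem with $k$ matrix-vector products. This paper shows that no method with storage proportional to the dimension $n$, counted in bits, can guarantee a comparable count. Let the condition number be at most $\kappa$, where $\kappa$ is large, $(\ln\kappa)^4\le k\le\sqrt\kappa$ and $n\ge k\sqrt\kappa$. Any randomized method that retains $nP$ bits between products needs $\min\{\sqrt\kappa,\ k+k^2/P\}$ products in the worst case, up to logarithmic factors, to obtain half of the optimal decrease. This holds even if every product is exact and computation is free. The same bound holds with unlimited storage if the vectors being multiplied have $P$-bit entries, and in that setting it is attained up to logarithmic factors for every $P$. The hard matrices have eigenvalues of high multiplicity.

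## 1 Introduction

The trust-region subproblem asks for

$$\psi_*=\min\ \psi(x)\equiv\tfrac12x^TAx+g^Tx\quad\text{subject to }\|x\|\le\Delta, \tag{1.1}$$

where $A$ is a real symmetric matrix of order $n$ and the norm is Euclidean. Sorensen [16] proposed two requirements for a large-scale solver: it should use $A$ only through products $w\leftarrow Av$, and its storage should be a fixed multiple of $n$. He met both by applying the implicitly restarted Lanczos method to a bordered matrix, and he measured the cost against that of conjugate gradients.

This raises the question of what the storage requirement costs. If storage is counted in vectors of exact real numbers, it costs at most a factor of two in products, since the Lanczos basis can be regenerated by a second pass [5]. If storage is counted in bits, the matter is less clear.

Paige [12] and Greenbaum [6] explained how rounding delays the Lanczos and conjugate-gradient recurrences; see [15] for recent work on precision and iteration counts. Musco, Musco and Sidford [9] gave matrices with very few distinct eigenvalues on which Greenbaum's bound cannot guarantee fewer than about $\kappa^{1/5}$ steps. As they point out, this is not a lower bound for an algorithm. A method might, for example, keep track of its rounding errors, or recompute digits that it cannot store.

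Lower bounds that do apply to all matrix-vector methods [2], [4], [14] place no limit on storage, so they cannot exceed the Lanczos count. Tradeoffs between memory and queries, asked for in [17], are known for nonsmooth minimization and feasibility problems [1], [7], [18]. They are also known for regression from random measurements that the method cannot choose [10], [13]. None of these results covers a quadratic objective with products chosen by the method.

A tradeoff for that setting is proved here. Let $\mathcal C(n,k,\kappa)$ be the class of problems (1.1) in which $A$ has at most $k$ distinct eigenvalues, all in $[1/\kappa,1]$. The solution has the form $-(A+\mu I)^{-1}g$ with $\mu\ge0$ [8], so $k$ exact Lanczos steps find it. Put $\ell=\ln\kappa$, and let $\kappa$ be large, $\ell^4\le k\le\sqrt\kappa$ and $n\ge k\sqrt\kappa$. It will be shown that a method which retains $nP$ bits, and attains $\psi(x)\le\psi_*/2$ with probability at least $1/2$ throughout the class, needs

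$$T\ \ge\ c\,\min\left\{\frac{\sqrt\kappa}{\ell^3},\ \frac{k}{\ell^2}+\frac{k^2}{\ell^4(P+\ell)}\right\} \tag{1.2}$$

products. When $\kappa=k^4$ and $n=k^3$, a fixed number of vectors with $O(\ln n)$-bit entries therefore raises the count from $k$ to nearly $k^2$. The same bound holds for methods with unlimited storage that multiply only vectors with $P$-bit entries. For those methods it is sharp up to logarithmic factors.

The main step, carried out in Sections 3 and 4, attaches a scalar polynomial to an arbitrary method. Its degree is bounded by the number of products. The number of its zeros near the real axis is bounded by the number of bits. Section 5 shows that, on a suitable spectrum, a useful polynomial of moderate degree must have many such zeros. Section 6 gives the upper bounds.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

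## 2 Methods That Use Finitely Many Bits

A *method* is given $g$, $\Delta$ and a random seed independent of $A$. It selects vectors $v_1,\dots,v_T$ in turn, receives the exact product $Av_i$ after each selection, and returns a vector $x$. Each selection, and the output, may be any measurable function of what has been received. The method may know the eigenvalues of $A$ and their multiplicities. A method that stops early is padded with zero vectors.

The method *uses $B$ bits* if, for each fixed $g$, $\Delta$ and seed, the sequence $(v_1,\dots,v_T)$ takes at most $2^B$ values as $A$ varies. It is a *$P$-bit method* if it uses $nPT$ bits. Two kinds of method have this property.

- **Limited storage.** Between products the method retains at most $nP$ bits that depend on $A$. The next vector is determined by these bits, the step number, $g$, $\Delta$ and the seed. The retained bits may be updated from the exact product by an arbitrary computation.

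- **Limited precision.** At each step the entries of $v_i$ belong to a prescribed set of $2^P$ numbers. Storage is unlimited, and all other arithmetic may be exact.

A product with the bordered matrix of [16] amounts to one product with $A$. Thus every floating point implementation of that algorithm, with any rule for the shifts and the border parameter, is a method of both kinds for an appropriate $P$, provided its computed products are determined by the exact ones.

## 3 A Lanczos-Type Relation for an Arbitrary Method

In this section and the next, $A=UDU^T$ with $U$ uniformly distributed on the orthogonal group. The diagonal matrix $D$ has $k\ge2$ distinct eigenvalues $\lambda_0,\dots,\lambda_{k-1}$, two of which differ by at least $1/4$. Their multiplicities $n_j$ and the number of products are assumed to satisfy

$$n_j\ge N\equiv\frac{n}{2k},\qquad 2\le T+1\le\frac{N}{16}. \tag{3.1}$$

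For any matrix $Z$ with $n$ rows, $Z_j$ denotes the block of rows that belongs to $\lambda_j$. The spectral projector of $A$ for $\lambda_j$ is $\Pi_j$.

Consider a method that uses $B$ bits, and fix $g$, $\Delta$ and the seed. The vectors $v_1,\dots,v_T$ may be assumed orthonormal. To arrange this, apply the Gram–Schmidt process, and replace a dependent vector by a new direction chosen by a fixed rule from its predecessors. The original products can be recovered from the new ones, and the number of possible sequences does not increase. Put

$$\mathcal H_i=\operatorname{Span}\{v_1,\dots,v_i,Av_1,\dots,Av_i\}.$$

With probability one, $v_i\notin\mathcal H_{i-1}$ for all $i\le T$. Indeed, for each of the finitely many possible sequences, the vectors $\Pi_0v_1,\dots,\Pi_0v_T$ are almost surely independent, whereas $\Pi_0\mathcal H_{i-1}$ is spanned by the first $i-1$ of them.

Let $u=x/\|x\|$ be the direction of the output, with any fixed unit vector used if $x=0$. Choose a unit vector $v_{T+1}\notin\mathcal H_T$ within distance $1/n$ of $u$, by a rule that depends only on the products received. Define

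$$X=U^T[v_1,\dots,v_{T+1}].$$

The following lemma is a form of the reduction of adaptive methods to block Krylov methods in [2]. What matters here is the triangular structure.

**Lemma 3.1** *On a possibly enlarged probability space there is an $n\times(T+1)$ matrix $G$ with independent $\mathcal N(0,1/n)$ entries such that*

$$G=XL_0+DXL_1,$$

*where $L_0$ is upper triangular and nonsingular and $L_1$ is strictly upper triangular. Hence, with $L(\lambda)=L_0+\lambda L_1$,*

$$G_j=X_jL(\lambda_j)\quad\text{for all } j,\qquad \det L(\lambda)=\det L_0\quad\text{for all }\lambda. \tag{3.2}$$

**Proof:** Reveal $U$ in stages. At step $i$, first reveal $x_i=U^Tv_i$ and then $Av_i=U(Dx_i)$. Each stage evaluates $U$ or its inverse at a vector that is already known. By the invariance of Haar measure and induction, after $i-1$ steps $U^T$ is known on $\mathcal H_{i-1}$, and it is a uniformly distributed isometry from $\mathcal H_{i-1}^\perp$ to $\mathcal W^\perp$, where

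$$\mathcal W=U^T\mathcal H_{i-1}=\operatorname{Span}\{x_l,Dx_l:\ l<i\}.$$

Write $v_i=w+\beta z$, with $w\in\mathcal H_{i-1}$, $\beta>0$, and $z$ a unit vector orthogonal to $\mathcal H_{i-1}$. Given the past, $U^Tz$ is uniform on the unit sphere of $\mathcal W^\perp$.

Using fresh randomness, draw a Gaussian vector $\gamma$ in $\mathcal W$ with covariance $I/n$. Also draw a number $\chi>0$ distributed as the length of such a vector in $\mathcal W^\perp$. Take $\chi U^Tz+\gamma$ as the $i$th column of $G$. Its law given the past is $\mathcal N(0,I/n)$, so the columns are independent. It equals $(\chi/\beta)x_i$ plus an element of $\mathcal W$, which is the asserted relation. $\Box$

The diagonal of $L_0$ is large where a new vector lies very close to the span of the earlier vectors and products. In a Lanczos process with rounding, these entries are about the reciprocal of the unit roundoff. The next lemma shows that every method must pay for such accuracy in bits. Put

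$$E=B/n+T\ln k.$$

**Lemma 3.2** *With probability at least $1-1/k-2ke^{-N/32}$ the following statements hold. For every $j$,*

$$\sigma_{\min}(G_j)^2\ge\frac1{8k},\qquad \|G_j\|^2\le\frac{4n_j}{n}. \tag{3.3}$$

*For every $Q>0$, at most $1+CE/Q$ singular values of $L_1$ exceed $8e^Q$.*

**Proof:** The singular values of an $n_j\times(T+1)$ standard Gaussian matrix lie within $\sqrt{T+1}+t$ of $\sqrt{n_j}$, except with probability $2e^{-t^2/2}$ [3, Theorem II.13]. Taking $t=\sqrt{n_j}/4$ and using (3.1) gives (3.3) for all $j$, except with probability $2ke^{-N/32}$.

Let a hat denote the first $T$ columns of $X$ or $G$, or the leading $T\times T$ block of $L$. Put $p=\lfloor N/4\rfloor$, so that $kp\ge n/16$.

First fix an orthonormal $n\times T$ matrix $V$, and put $Y=U^TV$. Then $Y$ is distributed as $Z(Z^TZ)^{-1/2}$ for a standard Gaussian matrix $Z$. In this representation $Y$ is independent of $Z^TZ$, and

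$$\det Z_j^TZ_j=\det Y_j^TY_j\cdot\det Z^TZ.$$

The determinants on the left are independent. Each is a product of $T$ independent $\chi^2_\nu$ variables with $\nu\ge 15N/16$, and

$$\mathbb E(\chi^2_\nu)^{-p}=\frac1{(\nu-2)(\nu-4)\cdots(\nu-2p)}\le(4/N)^p.$$

Moreover, $\mathbb E\det Z^TZ\le n^T$, so Jensen's inequality gives $\mathbb E(\det Z^TZ)^{-kp}\ge n^{-Tkp}$. It follows that

$$\mathbb E\prod_j(\det Y_j^TY_j)^{-p}\le(4n/N)^{Tkp}=(8k)^{Tkp}.$$

Sum this over the at most $2^B$ matrices $V$ that the method can produce, and apply Markov's inequality. With probability at least $1-1/k$, the matrix actually produced satisfies

$$\prod_j(\det\hat X_j^T\hat X_j)^{-p}\le k\,2^B(8k)^{Tkp}. \tag{3.4}$$

By triangularity, $\hat G_j=\hat X_j\hat L(\lambda_j)$. Hence (3.3) gives $\det\hat X_j^T\hat X_j\le4^T/(\det\hat L_0)^2$. Substitution in (3.4) yields

$$\ln|\det\hat L_0|\le\frac{8(B+\ln k)}{n}+\frac T2\ln(32k)\le CE.$$

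Since $\|\hat X_j\|\le1$, every singular value of $\hat L(\lambda_j)$ is at least $(8k)^{-1/2}$. Their product is $|\det\hat L_0|$. Therefore at most $CE/Q$ of them exceed $e^Q$.

Now choose two eigenvalues with $|\lambda_i-\lambda_j|\ge1/4$. The matrix

$$\hat L_1=\frac{\hat L(\lambda_i)-\hat L(\lambda_j)}{\lambda_i-\lambda_j}$$

is the sum of a matrix of norm at most $8e^Q$ and a matrix of rank at most $CE/Q$. Passing to $L_1$ adds one column and a zero row, which increases this rank by at most one. $\Box$

## 4 The Polynomial of a Method

The pencil $L(\lambda)$ will now be condensed into a scalar polynomial. The following lemma converts information about singular values into information about zeros. Zeros are counted with multiplicity.

**Lemma 4.1** *Let $K(z)=K_0+zK_1$ with $K_0,K_1$ real and square, and let $w>0$. If $\det(I+K(z)^TK(z))$ has $\nu$ zeros in the strip $0<\operatorname{Im}z\le w$, then at least $\nu/2$ singular values of $K_1$ are at least $1/(2w)$.*

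**Proof:** Assume $\nu>0$, and define the real symmetric matrices

$$H_l=\begin{pmatrix}0&K_l\\K_l^T&0\end{pmatrix},\qquad l=0,1.$$

Up to sign, the given polynomial is $\det(H_0+\mathrm iI+zH_1)$. Its zeros are therefore the numbers $-1/\theta$, where $\theta$ runs through the nonzero eigenvalues of $(H_0+\mathrm iI)^{-1}H_1$.

Let $V$ be an orthonormal basis of the invariant subspace that belongs to the $\nu$ zeros in the strip. Then $(H_0+\mathrm iI)V=-H_1VJ$ for a matrix $J$ whose eigenvalues are those zeros. With the Hermitian matrix $Y=-V^*H_1V$, this gives

$$YJ=V^*H_0V+\mathrm iI,\qquad YJ-J^*Y=2\mathrm iI. \tag{4.1}$$

The eigenvalues of $J$ lie in the upper half plane, so $e^{\mathrm iJt}\to0$ as $t\to\infty$. Integrating the derivative of $(e^{\mathrm iJt})^*Ye^{\mathrm iJt}$ and using (4.1) shows that

$$Y=2\int_0^\infty(e^{\mathrm iJt})^*e^{\mathrm iJt}\,dt.$$

Thus $Y$ is positive definite. The trace of a product of two Hermitian matrices is real, so the first equation in (4.1) gives

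$$\operatorname{tr}Y^{-1}=\operatorname{Im}\operatorname{tr}J\le\nu w.$$

At least $\nu/2$ eigenvalues of $Y$ are therefore at least $1/(2w)$. By interlacing, the same is true of $-H_1$. The positive eigenvalues of $-H_1$ are the nonzero singular values of $K_1$. $\Box$

**Theorem 4.2** *Under the assumptions of Section 3, with probability at least $1-1/k-2ke^{-N/32}$ there is a real polynomial $q$ of degree at most $2(T+1)$, positive on the real axis, with the following properties.*

*(a) $\sum_jq(\lambda_j)\le25k$.*

*(b) The direction $u$ of the output satisfies $\|\Pi_0u\|\le2\sqrt{q(\lambda_0)\,n_0/n}+1/n$.*

*(c) For every $Q\ge8+\ln(kT)$, at most $2+CE/Q$ zeros of $q$ lie in the strip $0<\operatorname{Im}z\le e^{-Q}$.*

**Proof:** Assume the conclusions of Lemma 3.2. Let $M$ be the diagonal matrix whose first $T$ diagonal entries are $(8kT)^{-1/2}$ and whose last is $1$. Put $K(\lambda)=M^{-1}L(\lambda)$ and $F(\lambda)=K(\lambda)^{-1}=L(\lambda)^{-1}M$, and define

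$$q(\lambda)=\det\bigl(I+F(\lambda)^TF(\lambda)\bigr)=\frac{\det(I+K(\lambda)^TK(\lambda))}{(\det K(\lambda))^2}.$$

The denominator is a nonzero constant by (3.2). Hence $q$ is a polynomial of the stated degree, and $q\ge1$ on the real axis.

By (3.2) and (3.3),

$$\|L(\lambda_j)^{-1}e_i\|^2\le8k\|X_je_i\|^2=8k\|\Pi_jv_i\|^2.$$

Hadamard's inequality then gives

$$q(\lambda_j)\le(1+1/T)^T\bigl(1+8k\|\Pi_jv_{T+1}\|^2\bigr).$$

The sum over $j$ is at most $9ek$, which proves (a).

For (b), note that $X_0e_{T+1}=G_0F(\lambda_0)e_{T+1}$ and $\|F(\lambda_0)\|^2\le q(\lambda_0)$. Now use (3.3) and $\|u-v_{T+1}\|\le1/n$.

For (c), apply Lemma 3.2 with $Q/2$ in place of $Q$. At most $1+CE/Q$ singular values of $M^{-1}L_1$ exceed $8\sqrt{8kT}\,e^{Q/2}$. This threshold is less than $e^Q/2$ when $Q\ge8+\ln(kT)$. Lemma 4.1 with $w=e^{-Q}$ completes the proof. $\Box$

Properties (a) and (b) say that $q$ acts like the square of a filter polynomial. A method can bring out the eigenspace of $\lambda_0$ only if $q$ is much larger there than on average over the spectrum. An exact Lanczos process can achieve this by placing a zero on each unwanted eigenvalue. Property (c) limits the number of eigenvalues that can be treated in this way.

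## 5 A Hard Spectrum

The unwanted eigenvalues will be placed at geometrically spaced distances from $\lambda_0$. The use of a spectrum spread evenly over all scales, and of a weighted average of $\ln q$ over it, follows [9]. The estimate needed here must allow complex zeros and a set of exceptional points.

**Lemma 5.1** *There is an absolute constant $c_0>0$ with the following property. Let $\ell\ge4$, $e\le R\le e^\ell$ and $0<h<1$, and let $s_j=e^{-(j-1)h}$ for $j=1,\dots,m$, with $s_m=1/R$. Let $q$ be a real polynomial of degree $d$ that is positive on the real axis. Suppose that all but at most $\rho$ of the points $s_j$ are at distance at least $e^{-Q}$ from every zero of $q$, where $Q>0$ and*

$$h\bigl(Q+\rho+\ln(e/h)\bigr)\le c_0/\ell. \tag{5.1}$$

*Then*

$$q(0)\le4h\,\exp\bigl(Cd\,\ell/\sqrt R\bigr)\sum_{j=1}^mq(s_j).$$

**Proof:** Let $\mathcal J$ be the set of indices of the nonexceptional points. Put $a=\frac12-\frac1\ell$ and $\omega_j=hs_j^{-a}$. The main task is to show that every zero $z$ of $q$ satisfies

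$$\Phi(z)\equiv\sum_{j\in\mathcal J}\omega_j\ln|1-s_j/z|\ \ge\ -C\ell. \tag{5.2}$$

Let $r=|z|$. If $r\le1/(2R)$, every term is nonnegative. Assume therefore that $r>1/(2R)$. Extend the definition of $s_j$ to all integers $j$, and put

$$y_j=\ln(s_j/r),\qquad f(y)=e^{-ay}\ln|1-e^y|.$$

Since $|1-s_j/z|\ge|1-e^{y_j}|$, the $j$th term of $r^a\Phi(z)$ is at least $hf(y_j)$. Integration by parts gives

$$\int_{-\infty}^\infty f(y)\,dy=\frac1a\ \mathrm{p.v.}\!\int_0^\infty\frac{t^{-a}}{t-1}\,dt=\frac\pi a\cot\pi a\ \ge\ \frac{2\pi^2}{\ell}.$$

Uniformly for $a\in[\frac14,\frac12]$, one has $|f'(y)|\le C/|y|$ for $0<|y|\le1$ and $|f'(y)|\le Ce^{-|y|/8}$ for $|y|\ge1$. Thus the total variation of $f$ on $|y|\ge h$ is at most $C\ln(e/h)$. The integral of $|f|$ over $|y|\le2h$ is at most $Ch\ln(e/h)$. Comparing the sum with the integral gives

$$h\sum_{j\in\mathbb Z,\ |y_j|\ge h}f(y_j)\ \ge\ \frac{2\pi^2}{\ell}-Ch\ln(e/h). \tag{5.3}$$

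Four changes turn the left side into a lower bound for $r^a\Phi(z)$.

1. Delete the terms with $j>m$. They have $y_j<\ln2$ and hence $f(y_j)\le0$, so nothing is lost.
2. Delete the exceptional indices. Since $f\le C$, the loss is at most $C\rho h$.
3. Add the terms of $r^a\Phi(z)$ with $j\in\mathcal J$ and $|y_j|<h$. There are at most two. For these, $r\le e$ and so $|1-s_j/z|\ge e^{-Q-1}$. The loss is at most $Ch(Q+1)$.
4. Delete the terms with $j\le0$. Since $|1-t|\le\max(1,t)$ for $t>0$, the loss is at most

$$r^ah\sum_{i\ge1}e^{-aih}\bigl(ih+\ln(2R)\bigr)\le C\ell\,r^a.$$

If $c_0$ is small enough, (5.1) ensures that $2\pi^2/\ell$ absorbs the error term in (5.3) and the losses in steps 2 and 3. Only the loss in step 4 remains, and (5.2) follows.

At least $1/h$ of the points lie in $[1/R,e/R]$, and $\rho h\le1/2$ by (5.1). Therefore

$$W\equiv\sum_{j\in\mathcal J}\omega_j\ \ge\ \frac{R^a}4\ \ge\ \frac{\sqrt R}{4e},\qquad \frac{\omega_j}{W}\le4h.$$

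Sum (5.2) over the zeros of $q$ and use the concavity of the logarithm:

$$\ln q(0)-\frac{Cd\,\ell}{W}\le\sum_{j\in\mathcal J}\frac{\omega_j}W\ln q(s_j)\le\ln\Bigl(4h\sum_{j=1}^mq(s_j)\Bigr).$$

This is the assertion. $\Box$

The hard problems can now be defined. Let $\ell=\ln\kappa$ and assume that

$$\kappa\ge\kappa_0,\qquad \ell^4\le k\le\sqrt\kappa,\qquad n\ge k\sqrt\kappa, \tag{5.4}$$

where $\kappa_0$ is a sufficiently large absolute constant. Put $R=\kappa/\ell^4$, $h=(\ln R)/(k-2)$ and $s_j=e^{-(j-1)h}$. The eigenvalues are

$$\lambda_0=\frac1\kappa,\qquad \lambda_j=\lambda_0+\frac{s_j}2,\quad j=1,\dots,k-1. \tag{5.5}$$

Give $\lambda_0$ the multiplicity $n_0=\lceil n/\ell^2\rceil$, and divide the remaining dimensions as equally as possible among the other eigenvalues. As before, $A=UDU^T$ with $U$ uniformly distributed. Every problem with such a matrix belongs to $\mathcal C(n,k,\kappa)$.

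**Theorem 5.2** *There are absolute constants $c$ and $\kappa_0$ for which the following holds. Assume (5.4) and let $A$ be the random matrix just defined. Fix a unit vector $g$ and a radius $\Delta\ge\kappa/(2\ell)$. Suppose a method uses $B$ bits and makes $T$ products, where $1\le T\le\sqrt\kappa/\ell^3$ and*

$$\text{either}\quad T\le\frac{ck}{\ell^2}\quad\text{or}\quad\frac Bn+T\ell\le\frac{ck^2}{\ell^4}. \tag{5.6}$$

*Then, with probability at least $1-3/k$, its output satisfies*

$$x^TAx\ge\frac{\ell^4}{4}\,\lambda_0\|x\|^2\qquad\text{and}\qquad\psi(x)\ge\frac{10}{\ell^2}\,\psi_*.$$

**Proof:** It suffices to treat a fixed seed. All the estimates below hold once $\kappa_0$ is large enough.

The multiplicities are at least $N=n/(2k)\ge\sqrt\kappa/2$. Thus (3.1) holds, and $\lambda_1-\lambda_0=1/2$. Except with probability $2/k$, Theorem 4.2 supplies a polynomial $q$.

Put $Q=c_0k/(10\ell^2)$. Since $k\ge\ell^4$, this is at least $c_0\ell^2/10$. It therefore exceeds both $8+\ln(kT)$ and $\ln(e/h)$. The number $\rho$ of zeros of $q$ with $0<\operatorname{Im}z\le e^{-Q}$ satisfies

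$$\rho\le\min\left\{T+1,\ 2+\frac{C(B/n+T\ell)}{Q}\right\}.$$

If $c$ is small enough, either alternative in (5.6) gives $\rho\le Q$.

Consider the polynomial $\tilde q(s)=q(\lambda_0+s/2)$. A zero of $\tilde q$ within distance $e^{-Q}$ of some $s_j$ comes from one of these $\rho$ zeros or its conjugate. The points $s_j$ are separated by at least $h/R\ge\kappa^{-2}>2e^{-Q}$, so each conjugate pair is that close to at most one of them. Hence at most $\rho$ points are exceptional.

Since $h\le2\ell/k$, the left side of (5.1) is at most $3Qh\le c_0/\ell$. Lemma 5.1 therefore applies to $\tilde q$. Its degree is at most $4T\le4\sqrt R/\ell$, and property (a) gives

$$q(\lambda_0)\le Ch\cdot25k\le C\ell.$$

By property (b), $\|\Pi_0u\|\le C/\sqrt\ell+1/n\le1/\sqrt2$. All the eigenvalues other than $\lambda_0$ are at least $\ell^4/(2\kappa)$, so

$$u^TAu\ge\frac{\ell^4}{4\kappa}.$$

This is the first assertion. Minimizing $\psi$ along the line through $u$ gives

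$$\psi(x)\ge-\frac{1}{2\,u^TAu}\ge-\frac{2\kappa}{\ell^4}. \tag{5.7}$$

The random variable $\|\Pi_0g\|^2$ has a beta distribution with mean $n_0/n$ and variance at most $2n_0/n^2$. By Chebyshev's inequality it is at least $1/(2\ell^2)$, except with probability $8/n_0\le1/k$. A step of length $\kappa/(2\ell)$ in the direction $-\Pi_0g$ is feasible, and so

$$\psi_*\le\frac{\kappa}{8\ell^2}-\frac{\kappa}{2\sqrt2\,\ell^2}\le-\frac{\kappa}{5\ell^2}.$$

Together with (5.7), this proves the second assertion. $\Box$

The method thus obtains only a vanishing fraction of the optimal decrease. Setting $B=nPT$ gives the bound announced in the introduction.

**Corollary 5.3** *Assume (5.4). Suppose that on every problem in $\mathcal C(n,k,\kappa)$ a $P$-bit method makes at most $T$ products and, with probability at least $1/2$, returns $x$ with $\psi(x)\le\psi_*/2$. Then $T$ satisfies (1.2).*

## 6 Attaining the Bound

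The upper bounds use standard ingredients: a recurrence run twice, a sufficient word length, and the splitting of long words into slices as in [11].

Let $\kappa\ge2$, and scale the problem so that $\|g\|=1$. The solution $x_*=-(A+\mu I)^{-1}g$ has norm at most $\kappa$, so it may be assumed that $\Delta\le\kappa$. Evaluating $\psi$ at $-(\Delta/\kappa)g$, and using $\Delta\ge\|x_*\|\ge1/(1+\mu)$, gives

$$|\psi_*|\ge\frac{\Delta}{2\kappa},\qquad \frac1{\lambda+\mu}\le\kappa\Delta\quad\text{for }\lambda\in[1/\kappa,1]. \tag{6.1}$$

Let $\varphi_0,\varphi_1,\dots$ be either the monomials or the Chebyshev polynomials of the interval $[1/\kappa,1]$. The algorithm has a degree $d$, a coefficient bound $\Lambda\ge1$ and tolerances $\tau$ and $\delta$. Stored vectors and scalars are rounded to fixed point with errors of norm at most $\delta$.

**Algorithm 1**

1. Run the recurrence for $w_j\approx\varphi_j(A)g$, $j\le2d$. Keep only the latest two vectors, and record the numbers $g^Tw_j$.
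2. For $f=\sum_{j<d}f_j\varphi_j$, use these numbers to estimate $\|f(A)g\|^2$ and $\psi(f(A)g)$. Minimize the second estimate, subject to $\sum|f_j|\le\Lambda\Delta$ and to the first estimate being at most $(1+4\tau)\Delta^2$. Store the numbers $f_j/\Delta$.
3. Run the recurrence again to accumulate $y=\sum_j(f_j/\Delta)w_j$, and return $x=\Delta y/\max(1,\|y\|)$.

**Theorem 6.1** *Let $0<\sigma\le1/2$. With suitable parameters, Algorithm 1 returns a feasible $x$ with $\psi(x)\le(1-\sigma)\psi_*$ on every problem in $\mathcal C(n,k,\kappa)$. It makes at most $3d$ products and retains $O((n+d)b)$ bits, where either*

$$d=k,\qquad b=O\bigl(k\ln\kappa+\ln(n/\sigma)\bigr), \tag{6.2}$$

*or*

$$d=O\bigl(\sqrt\kappa\,\ln(\kappa/\sigma)\bigr),\qquad b=O\bigl(\ln(n\kappa/\sigma)\bigr). \tag{6.3}$$

*For every integer $P\ge1$ it can be run as a limited precision $P$-bit method with $O(d(1+b/P))$ products.*

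**Proof:** Take $\tau=c\sigma/\kappa^2$. The first step is to find a polynomial $f_*$ of degree less than $d$ whose coefficients have absolute sum at most $\Lambda\Delta$ and for which $\|f_*(A)g-x_*\|\le\tau\Delta$.

For the monomials, let $\theta_1,\theta_2,\dots$ be the distinct eigenvalues of $A$, and take

$$f_*(\lambda)=-\sum_i\frac1{\theta_i+\mu}\prod_{l<i}\frac{\theta_l-\lambda}{\theta_l+\mu}.$$

This polynomial interpolates $-1/(\lambda+\mu)$ on the spectrum. By (6.1), the choices $d=k$ and $\Lambda=k(2\kappa)^k$ suffice.

For the Chebyshev polynomials, take $d=\lceil\sqrt\kappa\ln(2/\tau)\rceil$, $r(\lambda)=\varphi_d(\lambda)/\varphi_d(-\mu)$ and $f_*(\lambda)=(r(\lambda)-1)/(\lambda+\mu)$. On $[1/\kappa,1]$ one has $|r|\le\tau$ and $|f_*|\le2\kappa\Delta$. Each Chebyshev coefficient of $f_*$ is therefore at most $4\kappa\Delta$ in magnitude, and $\Lambda=4d\kappa$ suffices.

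In both bases, $\|w_j-\varphi_j(A)g\|=O(d^2\delta)$. This is because rounding errors are propagated by powers of $A$ or by Chebyshev polynomials of the second kind. Also, $\varphi_i\varphi_j$ and $\lambda\varphi_i\varphi_j$ are combinations of basis polynomials whose coefficients have absolute sum at most one.

Take $\delta=c\tau/(d^3\Lambda^2)$. The two estimates in Step 2 then have errors at most $\tau\Delta^2$ and $\tau\kappa\Delta$, so $f_*$ is admissible there. The chosen $f$ satisfies $\|f(A)g\|^2\le(1+5\tau)\Delta^2$, and $x$ is within $O(\tau\Delta)$ of $f(A)g$. The gradient of $\psi$ has norm at most $3\kappa$ on the ball of radius $2\Delta$. Hence

$$\psi(x)\le\psi_*+O(\tau\kappa\Delta),$$

and (6.1) gives the required accuracy.

A word length $b=O(\ln(n\Lambda/\delta))$ suffices for all stored numbers, which gives (6.2) and (6.3). Finally, each $w_j$ is a fixed linear combination of $O(1+b/P)$ vectors with $P$-bit integer entries, and these may be multiplied by $A$ separately. $\Box$

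## 7 Consequences and Conclusions

In the range (5.4), and for any fixed $\sigma\le1/2$, Corollary 5.3 and Theorem 6.1 determine the cost of limited precision. Up to powers of $\ln(n\kappa)$, the optimal number of products with $P$-bit vectors on $\mathcal C(n,k,\kappa)$ is

$$\min\{\sqrt\kappa,\ k+k^2/P\}.$$

For limited storage, take $\kappa=k^4$ and $n=k^3$ with $k$ large. A method that retains $S$ bits and obtains half of the optimal decrease, in the sense of Corollary 5.3, must satisfy

$$T\,(S+n\ln k)\ \ge\ \frac{c\,nk^2}{(\ln k)^4}.$$

Both ends of this tradeoff are attained up to logarithmic factors. With $O(nk\ln k)$ bits, $3k$ products suffice. With $O(n\ln n)$ bits, $O(k^2\ln k)$ products suffice, and $ck^2/(\ln k)^5$ are necessary, with $c$ now depending on the constant in the storage bound. On this class, no restarting strategy or other device lets a solver with the storage allowed in [16] improve on the Chebyshev count by more than logarithmic factors. To approach the Lanczos count, it must retain about as many bits as a stored Lanczos basis occupies.

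Theorem 5.2 also covers the two computations compared in [16]. With $\Delta=\kappa$ the constraint is inactive, and the theorem gives a lower bound for solving $Ax=-g$ in the energy norm. Its first inequality gives the same bound for finding a vector whose Rayleigh quotient is within a constant factor of the smallest eigenvalue.

The results are asymptotic, and two matters remain unsettled. First, the proof needs multiplicities larger than the number of products, so it says nothing about matrices with simple, well separated eigenvalues. Second, the sliced form of Algorithm 1 still stores long words. When $k^2/P$ lies well between $k$ and $\sqrt\kappa$, the bound is thus proved sharp for limited precision only, and limited storage may cost more than (1.2).
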